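# Minimax Dynamic Regret for Non-Stationary Linear Contextual Bandits with Heavy-Tailed and Corrupted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-stationary linear contextual bandits with dimension $d$, horizon $T$ and variation budget $B$, weighted Bayesian posteriors achieve regret $\tilde O(d^{3/4}B^{1/4}T^{3/4})$ under sub-Gaussian noise. We weaken this hypothesis to a bound on the $q$-th noise moment *averaged over time*, allow adversarial corruption of total size $C$, and determine the minimax regret up to logarithms. For unit noise and $B\ge1$, it is the smaller of $T$ and
$$d^{2/3}B^{1/3}T^{2/3}+d^{1/2}B^{\frac{q-1}{2q}}T^{\frac{q+1}{2q}}+\sqrt{dCT}.$$
Thus three averaged moments are necessary and sufficient for the $T^{2/3}$ rate, although two suffice for the stationary $\sqrt T$ rate. We also determine the minimax regret under gradual drift, where the threshold falls back to two moments. Both characterizations cover all values of the budgets. The upper bounds hold with high probability against adaptive environments. They are attained by a deterministic, restart-free algorithm that maintains $O(\log T)$ Gaussian posteriors, each updated in $O(d^2)$ operations.

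## 1 Introduction

A linear contextual bandit models repeated decisions whose expected rewards are linear in observed features. When the reward parameter moves, the learner must forget old observations and revisit actions that once looked poor. The amount of movement is commonly limited by a variation budget $B$ (Besbes et al., 2014; Cheung et al., 2019).

Weighted strategies forget continuously and have simple recursive updates (Russac et al., 2019; Wang et al., 2023). Werge et al. (2026) give them a Bayesian formulation, called Weighted Sequential Bayesian (WSB) inference, with regret $\tilde O(d^{3/4}B^{1/4}T^{3/4})$. They point to the gap between this rate and the lower bound $\Omega(d^{2/3}B^{1/3}T^{2/3})$ as an open challenge for methods without resets. Using restarts, Hu et al. (2026) recently reached $\tilde O(d^{5/6}B^{1/3}T^{2/3})$ for changing action sets.

These guarantees require light-tailed noise in every round. They exclude bursts of very noisy feedback and manipulated rewards. Both disturbances interact with drift, because they can conceal a change at the moments when the learner checks for it.

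Suppose that the $q$-th conditional moments of the noise sum to at most $T$. Mean-zero noise can hide a unit improvement in an arm for $k$ pulls while spending about $k^q$ of this budget. Each of $B$ changes can therefore be hidden for $k\approx(T/B)^{1/q}$ pulls. Checking $d$ arms every $H$ rounds then costs $dkT/H$, while late detection costs $BH$. The balance is $\sqrt{dkBT}$, which grows faster than $T^{2/3}$ exactly when $q<3$. We show that this calculation gives the true additional cost, even for arbitrary changing action sets.

**Contributions.**

- First, we construct a robust variant of the WSB posterior and prove a time-uniform confidence bound for it (Lemma 1). Drift, heavy tails and corruption enter its radius through one scalar recursion, with no factor of $d$.
- Second, we derive the algorithm `RWSB-Elim` and bound its regret under general and gradual drift (Theorem 1). With only three averaged moments, it improves on both upper bounds quoted above.
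- Third, we prove matching lower bounds for every dimension, horizon, noise level, corruption budget and variation budget (Theorem 2). To our knowledge, the terms coupling drift with the moment and corruption budgets are new.

**Table 1.** Regret for changing action sets, with unit noise and $B\ge1$. Logarithms and the cap at $T$ are omitted.

| Algorithm | Rewards | Regret |
|---|---|---|
| `LB-WeightUCB` (Wang et al., 2023) | sub-Gaussian | $d^{3/4}B^{1/4}T^{3/4}$ |
| `WSB-LinUCB` (Werge et al., 2026) | sub-Gaussian | $d^{3/4}B^{1/4}T^{3/4}$ |
| Hu et al. (2026) | bounded or sub-Gaussian | $d^{5/6}B^{1/3}T^{2/3}$ |
| `RWSB-Elim` (**ours**) | averaged moment, $q\ge3$ | $d^{2/3}B^{1/3}T^{2/3}$ (tight) |
| `RWSB-Elim` (**ours**) | averaged moment, $1\le q\le2$ | $d^{1/2}B^{\frac{q-1}{2q}}T^{\frac{q+1}{2q}}$ (tight) |
| `RWSB-Elim` (**ours**) | averaged moment, $2<q<3$ | sum of the previous two (tight) |
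| `RWSB-Elim` (**ours**) | additionally corrupted | plus $\sqrt{dCT}$ (tight) |

**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $a^+=\max\{a,0\}$. The standard basis is $e_1,\dots,e_d$. The notation $\tilde O$ and $\tilde\Theta$ suppresses logarithms. Constants hidden by $\gtrsim$ and $\tilde\Theta$ depend only on $q$.

## 2 Background

We state the model and then review the results closest to ours.

### 2.1 Problem Formulation

Let $d\ge1$ and $T\ge2$. In round $t$, the learner sees a finite nonempty set $\mathcal X_t$ in the unit ball of $\mathbb R^d$, plays $X_t\in\mathcal X_t$, and observes
$$r_t=\langle X_t,\theta_t^*\rangle+c_t+\varepsilon_t,\qquad \|\theta_t^*\|\le1.$$
Other norm bounds reduce to these by rescaling. The objects $\mathcal X_t,X_t,\theta_t^*$ and the corruption $c_t$ are $\mathcal F_{t-1}$-measurable for a filtration $(\mathcal F_t)$, so they may all be chosen adaptively. The noise is $\mathcal F_t$-measurable, with $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$.

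Fix $q\in[1,\infty)$ and put $\bar q=\min\{q,2\}$. Define
$$\sigma_t=\mathbb E[|\varepsilon_t|^q\mid\mathcal F_{t-1}]^{1/q},\qquad \Delta_t=\|\theta_{t+1}^*-\theta_t^*\|,$$
where $\theta^*_{T+1}=\theta^*_T$. The learner observes none of $\sigma_t,c_t,\Delta_t$.

**Assumption 1.** For some $B\in[0,2T]$ and $\sigma,C\ge0$, almost surely,
$$\sum_{t=1}^T\Delta_t\le B,\qquad \frac1T\sum_{t=1}^T\sigma_t^q\le\sigma^q,\qquad \sum_{t=1}^T|c_t|\le C.$$

We call this the *general* class. The *gradual* class additionally requires $\Delta_t\le B/T$ for all $t$. By Jensen's inequality, Assumption 1 remains true when $q$ is decreased. Conditionally sub-Gaussian noise satisfies it for every $q$, with $\sigma$ at most $O(\sqrt q)$ times the sub-Gaussian parameter.

The dynamic regret is
$$R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-X_t,\theta_t^*\rangle .$$
The minimax regret $\mathfrak R$ of a class is the infimum, over randomized algorithms that know the budgets, of the largest value of $\mathbb E[R_T]$ in that class.

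### 2.2 Weighted Posteriors

**WSB inference.** Werge et al. (2026) combine a Gaussian prior with likelihoods raised to decaying powers. Their confidence radius is the sum of a drift term, a noise term and a prior term. The drift term grows with both the dimension and the effective memory, which leads to the exponent $3/4$. The noise term relies on sub-Gaussian concentration.

**Regret guarantees.** The lower bound $\Omega(d^{2/3}B^{1/3}T^{2/3})$ is due to Cheung et al. (2019). For a fixed action set, Wei and Luo (2021) obtain a drift term $\tilde O(dB^{1/3}T^{2/3})$ without knowing $B$. The bound of Hu et al. (2026) holds in expectation, for known $B$ and an oblivious parameter path.

### 2.3 Noise Budgets and Corruptions

**Stationary problems.** Shao et al. (2018) obtain regret $\tilde O(dT^{1/q})$ under a moment bound of order $q\in(1,2]$ in each round. With corruption, He et al. (2022) obtain $\tilde O(d\sqrt T+dC)$. The term $dC$ is unavoidable (Bogunovic et al., 2021).

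**Non-stationary problems.** For multi-armed bandits, Wei and Srivastava (2021) retain the $T^{2/3}$ rate under a second-moment bound in each round. Wei et al. (2016) and Zhang (2026) study variance budgets with bounded rewards. Zhang's noiseless rate has the same form as our general rate at $\sigma=C=0$, with $d$ as the number of arms.

For linear bandits, Wang et al. (2024) use the same budget as ours at $q=2$, but also assume bounded noise. Theorem 2 shows that removing boundedness changes the minimax exponent.

## 3 A Robust Bayesian Treatment

We maintain a Gaussian belief whose covariance is bounded below and expands after surprising observations. The first property limits the effect of drift. The second limits the effect of outliers.

**RWSB posteriors.** A robust WSB (RWSB) posterior has an accuracy $\alpha\in(0,1]$, a weight $\rho>0$, a forgetting rate $h\ge0$ and a confidence parameter $p$. Its belief at the start of round $t$ is $\mathcal N(\mu_t,\alpha^2\Sigma_t)$, with $\mu_1=0$ and $\Sigma_1=\alpha^{-2}I$.

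An update is allowed only when $s_t:=\|X_t\|_{\Sigma_t}>1$. In an update round, set
$$z_t=\frac{X_t}{s_t},\qquad u_t=\frac{r_t-\langle X_t,\mu_t\rangle}{\alpha s_t},\qquad f_t=1+18p\rho^2u_t^2,$$
and compute
$$\mu_{t+1}=\mu_t+\frac{\alpha\rho u_t}{1+\rho}\Sigma_tz_t,\qquad
\Sigma_t'=f_t\Big(\Sigma_t-\frac{\rho}{1+\rho}\Sigma_tz_tz_t^\top\Sigma_t+\frac{\rho}{16}z_tz_t^\top\Big).\tag{1}$$
In other rounds, set $\mu_{t+1}=\mu_t$, $\Sigma_t'=\Sigma_t$ and $f_t=1$. Every round ends with the discount $\Sigma_{t+1}=e^h\Sigma_t'$.

*Remark 1.* The mean update and the first two covariance terms are Bayes' rule for a unit-variance Gaussian likelihood raised to the power $\rho/(\alpha s_t)^2$. Weighting observations by their uncertainty follows He et al. (2022) and Zhao et al. (2023). The third covariance term adds process noise along the played action. It is a version of the anti-windup device of Stenlund and Gustafsson (2002), used here to ensure $\Sigma_t\succeq I/4$.

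**Concentration bounds for RWSB posteriors.** Define
$$\lambda=\frac{8p\rho}{\alpha},\qquad \tau_t=\lambda|c_t|+(\lambda\sigma_t)^q,\qquad \tau=\lambda C+(\lambda\sigma)^qT,$$
so that $\sum_t\tau_t\le\tau$. We measure the disturbance that has not yet been forgotten by
$$Q_1=0,\qquad Q_{t+1}=\big(Q_t+4\Delta_t/\alpha+\tau_t-h\big)^+.\tag{2}$$
This is the workload recursion of a queue with service rate $h$ (Lindley, 1952). It appears only in the analysis.

**Lemma 1.** *Let Assumption 1 hold, $p\ge\max\{4,\log(4/\alpha^2)\}$ and $\rho\le1/(40p)$. Suppose the decision to update in round $t$ is $\mathcal F_{t-1}$-measurable. With probability at least $1-3Te^{-p}$,*
$$\|\mu_t-\theta_t^*\|_{\Sigma_t^{-1}}^2\le\alpha^2e^{1+Q_t}\qquad\text{for all }t\le T,\tag{3}$$
*and the total number $N$ of updates satisfies*
$$N\rho\le2d\big(3p+hT+2B/\alpha+4\tau+2\lambda^2\sigma^2T\big).\tag{4}$$

The proof is in Appendix B.

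### 3.1 Proof Sketch of Lemma 1

We track the normalized error $W_t=\alpha^{-2}\|\mu_t-\theta_t^*\|^2_{\Sigma_t^{-1}}$. Because $\Sigma_t'\succeq I/4$, a parameter move of size $\Delta_t$ raises its square root by at most $2\Delta_t/\alpha$.

For a moderate residual, the factor $f_t$ cancels the second-order growth of $W_t^p$. For an arbitrarily large residual, it limits the growth of $\max\{1,W_t\}^p$ to a constant factor. What remains is the bias from corruption and from rare noise values that have not been observed. This bias is charged to $\tau_t$, and Ville's inequality gives (3).

Each update lowers $\log\det\Sigma_t$ by at least $\rho/2$ before inflation. A second supermartingale bounds the total inflation $\sum_t\log f_t$, which gives (4).

## 4 Algorithm

We run RWSB posteriors at geometrically decreasing accuracies. They are combined by the layered elimination scheme of Auer (2002) and Chu et al. (2011), whose tolerance to model error was used by Takemura et al. (2021) and Hu et al. (2026). Proofs for this section are in Appendix C.

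### 4.1 Deterministic Exploration with RWSB

The algorithm receives $B$, a failure probability $\delta\in(0,1)$ and a regret target $G\ge1$. Let
$$p=\log(16T^2/\delta),\qquad J=\lfloor\log_2(T/G)\rfloor^+,\qquad \alpha_j=2^{-j}.$$
Layer $j\le J$ uses accuracy $\alpha_j$ and
$$h_j=\frac{2A_j}{T},\qquad \rho_j=\frac{dA_j\alpha_j}{G},\qquad
A_j=\begin{cases}p+(4BT/G)\,\mathbf 1\{\alpha_j<4B\}&\text{(general class)},\\ p+4B/\alpha_j&\text{(gradual class)}.\end{cases}\tag{5}$$

> **Algorithm 1: `RWSB-Elim`**
>
> Initialize the posteriors $(\mu^j,\Sigma^j)$ for $j\le J$. In each round $t$:
>
> 1. Receive $\mathcal X_t$ and set $\mathcal A_1=\mathcal X_t$.
> 2. For $j=1,\dots,J$:
>    - If some $x\in\mathcal A_j$ has $\|x\|_{\Sigma^j}>1$, **play** it, **update** layer $j$ by (1), and go to step 4.
>    - Otherwise set $\mathcal A_{j+1}=\{x\in\mathcal A_j:\langle x,\mu^j\rangle\ge\max_{y\in\mathcal A_j}\langle y,\mu^j\rangle-10\alpha_j\}$.
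> 3. **Play** any action in $\mathcal A_{J+1}$.
> 4. **Discount** every layer: $\Sigma^j\leftarrow e^{h_j}\Sigma^j$.

A round takes $O(|\mathcal X_t|d^2\log T)$ arithmetic operations. No layer is ever reset.

### 4.2 Regret Guarantees

The stationary cost and the usual cost of drift are
$$\Psi_0=d\,(1+C+\sigma T^{1/\bar q}),\qquad \Psi_1=(d^2\sigma^2BT^2)^{1/3}.$$
The quantity
$$\kappa(\alpha,m)=\max\{\alpha,\ C/m,\ \sigma(T/m)^{1/q}\}$$
is the cost of checking an arm with gap $\alpha$ when the environment spreads its budgets over $m$ changes. Put $\kappa_*=\kappa(\min\{1,B\},\max\{1,B\})$. For $\nu\in[1,2]$ and $\Gamma\ge0$, put
$$\Phi_\nu(\Gamma)=\min\Big\{\big((d\Gamma)^\nu B^{\nu-1}T\big)^{\frac1{\nu+1}},\ (d^2\Gamma^2BT)^{1/3}\Big\}.$$
The rate of each class is
$$\Psi=\begin{cases}\Psi_0+\Psi_1+\sqrt{dBT\kappa_*}&\text{(general class)},\\ \Psi_0+\Psi_1+dB+\Phi_1(C)+\Phi_{\bar q}(\sigma T^{1/\bar q})&\text{(gradual class)}.\end{cases}\tag{6}$$

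**Theorem 1.** *In either class, if $G\ge80p^2\Psi$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le1080\,G\log_2T.$$
*In particular, $G=80p^2\Psi$ gives $R_T=O(\Psi\log^3(T/\delta))$.*

The parameters $q,\sigma,C$ affect the algorithm only through $G$. One run therefore covers every combination of them whose rate is below the target.

**Corollary 1.** *In the general class with $B\ge1$, the quantity $\min\{T,\Psi\}$ equals, up to absolute constants,*
$$\min\Big\{T,\ (d\sigma)^{2/3}B^{1/3}T^{2/3}+(d\sigma)^{1/2}B^{\frac{q-1}{2q}}T^{\frac{q+1}{2q}}+\sqrt{d(B+C)T}\Big\}.$$

For $q=2$, $\sigma=1$ and $C=0$, the regret is $\tilde O(d^{1/2}B^{1/4}T^{3/4})$. An averaged variance bound is thus already enough to improve the `WSB-LinUCB` guarantee by $d^{1/4}$. The same algorithm does better if the variance bound holds in every round.

**Corollary 2.** *In the general class, suppose $q=2$ and $\sigma_t\le\sigma$ for all $t$. Then Theorem 1 holds with the third entry of $\kappa$ deleted. For $\sigma=1$ and $C=0$, this gives $R_T=\tilde O(d\sqrt T+d^{2/3}B^{1/3}T^{2/3})$.*

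Corollary 2 includes the sub-Gaussian setting of Werge et al. (2026).

## 5 Lower Bounds

No algorithm improves on (6) by more than logarithmic factors.

**Theorem 2.** *In either class, for all $d,T,B,\sigma,C$ allowed in Section 2.1,*
$$\mathfrak R\gtrsim\min\{T,\Psi\}.$$
*This holds even with a fixed action set and an oblivious parameter path.*

The proof is in Appendix D. Together with Theorem 1 at $\delta=1/T$ and the bound $R_T\le2T$, it yields
$$\mathfrak R=\tilde\Theta(\min\{T,\Psi\}).$$
For fixed $d$, fixed $B,\sigma>0$ and $C=0$, the exponents of $T$ are as follows.

| Class | Exponent of $T$ | Moments needed for the light-tailed rate |
|---|---|---|
| Stationary ($B=0$, for comparison) | $\max\{1/2,\ 1/q\}$ | $q\ge2$ |
| Gradual | $\max\{2/3,\ (q+2)/(3q)\}$ | $q\ge2$ |
| General | $\max\{2/3,\ (q+1)/(2q)\}$ | $q\ge3$ |

By Corollary 2, the threshold of three moments requires both abrupt changes and noise that can be concentrated in time. Corruption interacts with drift in a similar way. Its cost rises from $dC$ to $\sqrt{dCT}$ as soon as one change of constant size is allowed.

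*Remark 2.* Assumption 1 charges noise and corruption only on the played action. Our constructions use this freedom, since their noise and corruption react to the learner. We make no optimality claim for the smaller class in which each round is charged for the worst available action.

## 6 Conclusion

We determined the minimax dynamic regret of linear contextual bandits under moment and corruption budgets, for both general and gradual drift. A covariance floor and residual-driven inflation allow weighted Gaussian posteriors to attain these rates without restarts. The algorithm needs $B$ and an upper bound on the rate, and its constants have not been optimized. The cost of removing this knowledge remains open, as does the performance of Thompson sampling with these posteriors.

---

# Supplementary Material

## A TECHNICAL PROPOSITIONS

**Proposition A.1 (Covariance floor).** *Let $\Sigma\succeq I/4$, $\|z\|\le1$, $\|z\|_\Sigma=1$ and $0<\rho\le1/4$. Put*
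$$\Sigma^+=(\Sigma^{-1}+\rho zz^\top)^{-1}=\Sigma-\tfrac{\rho}{1+\rho}\Sigma zz^\top\Sigma,\qquad \tilde\Sigma=\Sigma^++\tfrac\rho{16}zz^\top.$$
*Then $\tilde\Sigma\succeq I/4$ and $\log\det\tilde\Sigma\le\log\det\Sigma-\rho/2$.*

*Proof.* Let $P=\Sigma-I/4\succeq0$, so that $\|z\|_P\le1$. For every $y$, we have $|y^\top\Sigma z|\le\|y\|_P+|y^\top z|/4$. By Cauchy–Schwarz,
$$(y^\top\Sigma z)^2\le\Big(\|y\|_P^2+\frac{\rho}{16}(y^\top z)^2\Big)\Big(1+\frac1\rho\Big).$$
Rearranging gives $\tilde\Sigma\succeq\Sigma-P=I/4$.

Next, $z^\top(\Sigma^+)^{-1}z\le4+\rho$. Two applications of the matrix determinant lemma give
$$\log\frac{\det\tilde\Sigma}{\det\Sigma}\le\frac{\rho(4+\rho)}{16}-\log(1+\rho)\le\frac{\rho(4+\rho)}{16}-\rho+\frac{\rho^2}2\le-\frac\rho2.\qquad\square$$

**Proposition A.2 (Queue bound).** *Let $U_1=0$ and $U_{t+1}=(U_t+a_t-\eta)^+$, with $a_t,\eta\ge0$. If $n>0$ and $\sum_ta_t\le\max\{1,\eta n\}$, then $U_t>1$ for at most $n$ indices.*

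*Proof.* If $\sum_ta_t\le1$, then $U_t\le1$ always. Otherwise $\eta>0$ and $\sum_ta_t\le\eta n$. Summing $U_{t+1}\le U_t+a_t-\eta\mathbf 1\{U_{t+1}>0\}$ shows that at most $n$ terms are positive. $\square$

**Proposition A.3 (Implicit form of $\Phi_\nu$).** *Let $B>0$ and $\nu\in[1,2]$. The increasing function*
$$x\mapsto x\max\{(Bx/T)^{1/\nu},(Bx/T)^{1/2}\}$$
*takes the value $dB\Gamma$ at $x=\Phi_\nu(\Gamma)$.*

*Proof.* The two entries defining $\Phi_\nu(\Gamma)$ solve $x(Bx/T)^{1/\nu}=dB\Gamma$ and $x(Bx/T)^{1/2}=dB\Gamma$, respectively. The maximum of the two increasing functions reaches $dB\Gamma$ at the smaller solution. $\square$

## B CONCENTRATION OF RWSB POSTERIORS

We first study one update and then prove Lemma 1. Throughout, its hypotheses hold and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. By Proposition A.1 and induction, $\Sigma_t,\Sigma_t'\succeq I/4$. Define
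$$W_t=\alpha^{-2}\|\mu_t-\theta_t^*\|^2_{\Sigma_t^{-1}},\qquad W_t'=\alpha^{-2}\|\mu_{t+1}-\theta_t^*\|^2_{(\Sigma_t')^{-1}},\qquad \upsilon_t=(\lambda\sigma_t)^{\bar q}+2\lambda|c_t|.$$

**Lemma B.1 (One update).** *In every round,*
$$\mathbb E_t[(W_t')^p]\le e^{\tau_t}\max\{1,W_t\}^p,\tag{B.1}$$
$$\mathbb E_t\sqrt{f_t(1+W_t')}\le e^{\upsilon_t}\sqrt{1+W_t}.\tag{B.2}$$

*Proof.* Both claims are immediate without an update. Consider an update round and drop the index $t$. Put
$$w=\frac{\mu-\theta^*}{\alpha},\qquad g=\langle z,w\rangle,\qquad \xi=\frac{\varepsilon+c}{\alpha s}.$$
Then $u=\xi-g$ and $g^2\le W$. The quantities $g,W,s$ are $\mathcal F_{t-1}$-measurable. Since $s>1$,
$$4p\rho|\xi|\le\lambda\max\{|\varepsilon|,|c|\},\qquad 8p\rho\,|\mathbb E_t\xi|\le\lambda|c|.\tag{B.3}$$

We have $(\Sigma')^{-1}\preceq f^{-1}(\Sigma^{-1}+\rho zz^\top)$ and $(\Sigma^{-1}+\rho zz^\top)\Sigma z=(1+\rho)z$. Expanding the squared norm of the updated error $w+\frac{\rho u}{1+\rho}\Sigma z$ gives
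$$fW'\le W+\rho g^2+2\rho ug+\rho^2u^2.\tag{B.4}$$

*Proof of (B.1).* Let $\overline W=\max\{1,W\}$ and
$$a=\frac{\rho u}{\sqrt{\overline W}},\qquad b=\frac g{\sqrt{\overline W}}\in[-1,1],\qquad \zeta=a+\rho b=\frac{\rho\xi}{\sqrt{\overline W}},\qquad x=2pb\zeta.$$
As $f\ge1+18pa^2$, inequality (B.4) implies
$$\frac{W'}{\overline W}\le\frac{1+\rho b^2+2ab+a^2}{1+18pa^2}=\frac{1+2b\zeta-\rho b^2+a^2}{1+18pa^2}.\tag{B.5}$$

Suppose first that $4p|\zeta|\le1$. Then $|x|\le1/2$ and $|a|\le11/(40p)$. Hence $18pa^2\le1$ and $\log(1+18pa^2)\ge9pa^2$. Also,
$$x^2\le8p^2a^2+8p^2\rho^2b^2\le8p^2a^2+p\rho b^2.$$
The second form in (B.5) therefore gives
$$(W'/\overline W)^p\le\exp(x-p\rho b^2-8p^2a^2)\le e^{x-x^2}\le1+x.$$

Suppose instead that $4p|\zeta|>1$. Apply $2ab\le(18p-1)a^2+1/(18p-1)$ to the first form in (B.5). This gives
$$W'/\overline W\le1+\rho+\frac1{18p-1}\le1+\frac1{10p}.$$
Since $x\ge-2p|\zeta|$, we obtain $(W'/\overline W)^p\le e^{1/10}<5/4\le1+x+3p|\zeta|$.

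Combining the two cases with (B.3),
$$(W'/\overline W)^p\le1+x+3p|\zeta|\,\mathbf 1\{4p|\zeta|>1\}\le1+x+\tfrac34\big((\lambda|\varepsilon|)^q+\lambda|c|\big).$$
By (B.3) again, $\mathbb E_tx\le\lambda|c|/4$. The conditional expectation is thus at most $1+\tau_t$, proving (B.1).

*Proof of (B.2).* Add $f$ to both sides of (B.4). Using $u^2\le2\xi^2+2g^2$ and $38p\rho\le1$,
$$f(1+W')\le1+W+2\rho\xi g-\rho g^2+19p\rho^2u^2\le1+W+2\rho\xi g+38p\rho^2\xi^2.$$
Let $y=2\rho\xi g/(1+W)$, so that $|y|\le\rho|\xi|$. Then
$$\frac{f(1+W')}{1+W}\le1+y+38p\rho^2\xi^2.$$
The square root of the right side is at most $1+y/2+19p\rho^2\xi^2$. It is also at most $1+|y|/2+\sqrt{38p}\,\rho|\xi|$. For $p\ge4$, we have $19p\le16p^2$ and $1+\sqrt{38p}\le4p$. Therefore
$$\sqrt{\frac{f(1+W')}{1+W}}\le1+\frac y2+\min\{(4p\rho\xi)^2,\ 4p\rho|\xi|\}\le1+\frac y2+(\lambda|\varepsilon|)^{\bar q}+\lambda|c|.$$
The last step uses (B.3) and $\min\{v^2,v\}\le v^\nu$ for $v\ge0$ and $\nu\in[1,2]$. Finally, $\mathbb E_t[y/2]\le\lambda|c|$ and $\mathbb E_t|\varepsilon|^{\bar q}\le\sigma_t^{\bar q}$, which proves (B.2). $\square$

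**Proof of Lemma 1.** We use Ville's (1939) inequality: a nonnegative supermartingale starting at or below $v$ ever reaches a level $v'>0$ with probability at most $v/v'$.

The covariance floor gives
$$\sqrt{W_{t+1}}\le e^{-h/2}\big(\sqrt{W_t'}+2\Delta_t/\alpha\big).$$
It follows that
$$W_{t+1}\le e^{4\Delta_t/\alpha-h}\max\{1,W_t'\},\qquad \sqrt{1+W_{t+1}}\le e^{\Delta_t/\alpha}\sqrt{1+W_t'}.\tag{B.6}$$
The second bound uses that $v\mapsto\log\sqrt{1+v^2}$ is $\frac12$-Lipschitz. Both bounds hold pathwise, so $\Delta_t$ may depend on $\varepsilon_t$.

*The confidence bound.* Let $Z_t=(W_te^{-Q_t})^p$, which is $\mathcal F_{t-1}$-measurable. By (2) and (B.6),
$$Z_{t+1}\le1+(W_t')^pe^{-p(Q_t+\tau_t)}.$$
Hence (B.1) gives $\mathbb E_tZ_{t+1}\le Z_t+2$. Since $W_1\le1$, the process $Z_t+2(T-t)$, for $t\le T$, is a nonnegative supermartingale starting below $2T$. With probability at least $1-2Te^{-p}$, it stays below $e^p$. This proves (3).

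*The number of updates.* By (B.2) and (B.6),
$$Y_t=\sqrt{1+W_t}\,\prod_{i<t}\sqrt{f_i}\,e^{-\upsilon_i-\Delta_i/\alpha}$$
is a nonnegative supermartingale with $Y_1\le\sqrt2$. Moreover,
$$\sum_t\upsilon_t\le(\lambda\sigma)^{\bar q}T+2\lambda C\le2\tau+\lambda^2\sigma^2T.$$
With probability at least $1-\sqrt2e^{-p}$, we have $Y_{T+1}\le e^p$, and hence
$$\sum_t\log f_t\le2p+2B/\alpha+4\tau+2\lambda^2\sigma^2T.$$
Proposition A.1 also gives
$$-d\log4\le\log\det\Sigma_{T+1}\le d\log\alpha^{-2}-\frac{N\rho}2+d\sum_t\log f_t+dhT.$$
These two displays and $\log(4/\alpha^2)\le p$ yield (4). A union bound completes the proof. $\square$

## C REGRET GUARANTEES

We verify the tuning, bound the cost of each layer, and sum over layers. In the gradual class, we replace $q$ by $\bar q$. This preserves Assumption 1 and changes neither $\Psi$ nor the algorithm.

Fix a layer and drop its index. Put
$$n=G/\alpha\le T,\qquad m=\max\{1,An/T\}\le A.$$

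**Lemma C.1.** *If $G\ge80p^2\Psi$, then*
$$40pd\,\max\{A\kappa(\alpha,m),\ \sigma\sqrt{AT}\}\le G.\tag{C.1}$$

*Proof.* We have $d\kappa(\alpha,m)\le\Psi_0$ and $d\sigma\sqrt T\le\Psi_0$. If $A\le2p$, the left side is therefore at most $80p^2\Psi_0$.

Assume $A>2p$. In both classes $A\le8BT/G$, because $\alpha\ge G/T$. Thus
$$40pd\sigma\sqrt{AT}\le40p\sqrt{8\Psi_1^3/G}\le114p\Psi\le G.$$

In the general class, $A>2p$ implies $\alpha<4B$. Hence $\alpha\le4\min\{1,B\}$ and $m\ge\max\{1,4B/\alpha\}\ge\max\{1,B\}$. It follows that $\kappa(\alpha,m)\le4\kappa_*$, and
$$40pdA\kappa(\alpha,m)\le\frac{1280p\,dBT\kappa_*}{G}\le\frac{1280p\Psi^2}{G}\le G.$$

In the gradual class, $A\le8B/\alpha$. With $\beta=B\Psi/T$, we have $m\ge\max\{1,\beta/\alpha^2\}$. Since $\alpha\le1$, for each $\nu\in[1,2]$,
$$\alpha m^{1/\nu}\ge\max\{\beta^{1/\nu},\beta^{1/2}\}.$$
By Proposition A.3, $dB\Gamma/(\alpha m^{1/\nu})\le\Psi$ whenever $\Phi_\nu(\Gamma)\le\Psi$. Apply this to $(\nu,\Gamma)=(1,C)$ and $(q,\sigma T^{1/q})$, and use $dB\le\Psi$. We obtain $dB\kappa(\alpha,m)/\alpha\le\Psi$, so
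$$40pdA\kappa(\alpha,m)\le320p\Psi\le G.\qquad\square$$

**Proof of Theorem 1.** If $J=0$, then $G>T/2$ and $R_T\le2T\le4G$. Otherwise $1\le J\le\log_2T$, every $\alpha_j\ge1/T$, and $\alpha_J<2G/T$.

For each layer, $\lambda=8pdA/G$. Inequality (C.1) gives
$$\rho\le\frac1{40p},\qquad \lambda\kappa(\alpha,m)\le\frac15,\qquad \lambda^2\sigma^2T\le\frac A{25}.\tag{C.2}$$
In particular, $\tau\le m/5+5^{-q}m\le m\le A$. Lemma 1 applies to all layers, with total failure probability at most $3JTe^{-p}\le\delta$. We work on the event that its conclusions hold.

*Updates.* Either $\alpha\ge4B$ or $A\ge4B/\alpha$, so $2B/\alpha\le A$. Using also $p\le A$ and $hT=2A$, inequality (4) gives $N\rho\le24dA$. Since $\rho=dA/n$, the layer is updated at most $24n$ times.

*Inaccurate rounds.* Split (2) into two queues, each with service rate $A/T$. Let $Q_t^{(1)}$ have arrivals $4\Delta_t/\alpha$, and let $Q_t^{(2)}$ have arrivals $\tau_t$. By induction, $Q_t\le Q_t^{(1)}+Q_t^{(2)}$.

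In the gradual class, $Q_t^{(1)}=0$ throughout. In the general class, its total arrivals are at most $4B/\alpha\le m$. The total arrivals of $Q^{(2)}$ are at most $\tau\le m$. By Proposition A.2, $Q_t>2$ in at most $2n$ rounds. Call the layer *inaccurate* in those rounds. In every other round, (3) and $e^3<25$ give
$$|\langle x,\mu_t-\theta_t^*\rangle|\le5\alpha\qquad\text{whenever }\|x\|_{\Sigma_t}\le1.\tag{C.3}$$

*Summing the regret.* Assign round $t$ to the first layer $j$ that is updated or inaccurate in that round. If there is none, assign it to $j=J+1$.

For every $i<j$, the bound (C.3) applies to all of $\mathcal A_i$. Inductively, an optimal action survives in $\mathcal A_{i+1}$, and every action in $\mathcal A_{i+1}$ has gap at most $20\alpha_i$. Since $X_t\in\mathcal A_j$, a round assigned to $j\le J$ costs at most $40\alpha_j$. For $j=1$, this holds because all gaps are at most $2$. A round assigned to $J+1$ costs at most $20\alpha_J$. Therefore
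$$R_T\le\sum_{j=1}^J40\alpha_j\cdot\frac{26G}{\alpha_j}+20\alpha_JT\le1040JG+40G\le1080\,G\log_2T.\qquad\square$$

**Proof of Corollary 1.** For $B\ge1$,
$$dBT\kappa_*=dT\max\{B,\ C,\ \sigma B^{1-1/q}T^{1/q}\}.$$
It remains to absorb $\Psi_0$. Apply $\min\{T,x\}\le\sqrt{xT}$ to $x=d$, $dC$ and $d\sigma T^{1/q}$. Apply $\min\{T,x\}\le x^{2/3}T^{1/3}$ to $x=d\sigma\sqrt T$. $\square$

**Proof of Corollary 2.** The proofs of (C.1) and (C.2) remain valid with the third entry of $\kappa$ deleted. They give $\lambda C\le m/5$ and $\lambda^2\sigma^2\le A/(25T)$. Thus $\tau\le A$, and the bound on updates is unchanged.

Since $(\lambda\sigma_t)^2\le A/(2T)$ in every round, $Q^{(2)}$ is dominated by the queue with arrivals $\lambda|c_t|$ and service rate $A/(2T)$. These arrivals total at most $m/5\le\max\{1,An/(2T)\}$. Proposition A.2 again gives at most $n$ rounds with $Q_t^{(2)}>1$, and the rest of the proof is unchanged. For $\sigma=1$ and $C=0$, use $\sqrt{dBT}=O(\Psi_1)$, which follows from $B\le2T$. $\square$

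## D LOWER BOUNDS

Each construction draws an environment at random, with every realization in the class. Its average regret therefore bounds $\mathfrak R$ from below. Noise and corruption are zero unless specified.

### D.1 The Cost of Estimation

The next lemma adapts the standard hypercube and block arguments (Lattimore and Szepesvári, 2020, Chapter 24; Cheung et al., 2019) to gradual paths and all parameter values.

**Lemma D.1.** *In both classes, $\mathfrak R\ge B/2$ and $\mathfrak R\gtrsim\min\{T,\ d\sigma\sqrt T+\Psi_1\}$.*

*Proof.* For the first claim, use actions $\pm e_1$ and parameters $\theta_t^*=\pm\frac B{2T}e_1$ with independent uniform signs. The learner's expected total reward is zero, while the optimum is $B/2$.

For the second, assume $\sigma>0$. Use Gaussian noise with standard deviation $s=\sigma/\sqrt q$, whose $q$-th absolute moment is at most $\sigma^q$. The action set is $\{\pm d^{-1/2}\}^d$.

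On a block of $H$ rounds, let $\theta_t^*=a_t\omega/\sqrt d$. Here $\omega$ is a fresh uniform sign vector, and $0\le a_t\le a\le1$ are deterministic. Suppose $4Ha^2\le d^2s^2$. Flipping one sign of $\omega$ changes each mean reward by at most $2a/d$. The KL divergence between the two laws of the block is thus at most $2Ha^2/(ds)^2\le1/2$.

By Pinsker's inequality, each coordinate of $X_t$ has the wrong sign with probability at least $1/4$. A wrong sign costs $2a_t/d$, so the block has expected regret at least $\frac12\sum_ta_t$. A single block with $a_t\equiv\min\{1,ds/(2\sqrt T)\}$ gives $\mathfrak R\gtrsim\min\{T,ds\sqrt T\}$.

Now let $B>0$, $v=B/T$ and $a=\min\{1,(d^2s^2v)^{1/3}/3\}$. It suffices to prove $\mathfrak R\gtrsim aT$.

- If $a\le v$, then $aT\le B$, and the first claim applies.
- If $4a>B$, then $(aT)^3\le d^2s^2BT^2/27\le d^2s^2T\cdot aT$. Hence $aT\le\min\{T,ds\sqrt T\}$, and the single block applies.
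- Otherwise take $k=\lceil a/v\rceil$ and $H=2k\le4a/v\le T$. In round $i$ of each block, use amplitude $(a/k)\min\{i,2k-i\}$. Set $\theta_t^*=0$ after the last complete block. All steps have size at most $v$, and $4Ha^2\le16a^3/v\le d^2s^2$. The blocks cover at least $T/2$ rounds with average amplitude $a/2$, giving regret at least $aT/8$. $\square$

### D.2 The Cost of Concealed Changes

We place a change where the learner rarely looks, as in Garivier and Moulines (2011). We then mask the first pulls, either by corruption or by the rare-spike noise familiar from Bubeck et al. (2013).

**Lemma D.2.** *In both classes,*
$$\mathfrak R\gtrsim\min\{T,\ d(1+C+\sigma T^{1/q})\}.\tag{D.1}$$
*Moreover, suppose real numbers $\alpha_0\in(0,1]$, $m_0\ge1$ and $H_0>0$ satisfy*
$$m_0H_0\le T,\qquad \alpha_0m_0\le B,\qquad \alpha_0m_0H_0^2\le dT\kappa(\alpha_0,m_0).\tag{D.2}$$
*Then $\mathfrak R\gtrsim\alpha_0m_0H_0$ in the general class. The same holds in the gradual class if also $\alpha_0/H_0\le B/T$.*

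*Proof.* We begin with the second claim. If $H_0<5$, it follows from $\mathfrak R\ge B/2$. Otherwise set
$$\alpha=\alpha_0/40,\qquad m=\lfloor m_0\rfloor,\qquad H=\lfloor H_0/5\rfloor\ge H_0/10.$$

*Actions.* Let $D=\max\{1,d-1\}\ge d/2$. For $d\ge2$, put $x_i=(e_1+e_{i+1})/2$ and $v_i=2e_{i+1}$ for $i\le D$. For $d=1$, put $x_1=e_1/2$ and $v_1=2e_1$. The action set is $\{0,x_1,\dots,x_D\}$.

Under the baseline parameter $-2\alpha e_1$, every $x_i$ has mean $-\alpha$. Adding $a_tv_i$, with $0\le a_t\le2\alpha$, raises only the mean of $x_i$, by $a_t$. All these parameters have norm at most $6\alpha\le1$.

*Changes.* Form $m$ epochs, each with $M=\lfloor T/(3mH)\rfloor\ge T/(6mH)$ blocks of $3H$ rounds. Remaining rounds use the baseline. Independently in each epoch, make no change with probability $1/2$. Otherwise choose uniformly one of the $DM$ pairs consisting of an arm and a block.

In the chosen block, $a_t$ rises linearly to $2\alpha$ over $H$ rounds, stays there for $H$ rounds, and returns linearly to zero over $H$ rounds. The total variation is at most $8m\alpha\le B$. Each step has size at most $4\alpha/H\le\alpha_0/H_0$.

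*Masks.* Let $k=\lfloor H/(2DM)\rfloor$. By (D.2),
$$4\alpha k\le\frac{24\alpha mH^2}{dT}\le\frac{\kappa(\alpha_0,m_0)}{40}\le\kappa(\alpha,m).\tag{D.3}$$
If $k\ge1$, one of the following cases holds. Use it for the first $k$ pulls of the chosen arm in the chosen block.

- If $4\alpha k\le C/m$, set $c_t=-a_t$. The total corruption is at most $2\alpha km\le C$.
- If $4\alpha k\le\sigma(T/m)^{1/q}$, set $\varepsilon_t=4\alpha k\,b_t-a_t$, where $b_t$ is a fresh Bernoulli variable with mean $a_t/(4\alpha k)$. This noise is centered, bounded by $4\alpha k$, and has first absolute moment at most $4\alpha$. Hence $\sigma_t^q\le4\alpha(4\alpha k)^{q-1}$ and $\sum_t\sigma_t^q\le m(4\alpha k)^q\le\sigma^qT$.

Each spike $b_t=1$ has conditional probability at most $1/(2k)$. In either case, all masked pulls in an epoch return the baseline reward with probability at least $1/2$. This is also true, vacuously, when $k=0$.

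*Regret in one epoch.* Condition on the learner's random seed and on the earlier history. Consider the reference trajectory that it follows when all rewards in this epoch equal their baseline values. Let $P$ be the number of nonzero actions on this trajectory.

If $P\ge H/4$, the event of no change contributes expected regret at least $\alpha H/8$.

If $P<H/4$, the number of pairs receiving more than $k$ reference pulls is at most $P/(k+1)<DM/2$. With probability at least $1/4$, a change therefore occurs at a pair receiving at most $k$ reference pulls. Given this, the learner follows the reference trajectory with probability at least $1/2$. It then misses the best arm in at least $H-k\ge H/2$ rounds of the plateau, losing at least $\alpha$ each time.

Each epoch thus costs at least $\alpha H/16$ in expectation. Consequently $\mathfrak R\ge m\alpha H/16\gtrsim\alpha_0m_0H_0$.

*The stationary bound.* Take $m=M=1$ and omit the ramps, so that the chosen arm, if any, has $a_t=2\alpha$ throughout. Count regret over the first $H\le T$ rounds. No drift is used. The same argument gives $\mathfrak R\ge\alpha H/16$ whenever $0<\alpha\le1/6$ and $4\alpha\lfloor H/(2D)\rfloor\le\kappa(\alpha,1)$.

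This condition holds for $\alpha=1/6$ and $H=\min\{T,D\}$. Unless $C=\sigma=0$, it also holds for $H=T$ and
$$\alpha=\min\Big\{\frac16,\ \frac{d\max\{C,\sigma T^{1/q}\}}{4T}\Big\}.$$
These choices prove (D.1). $\square$

### D.3 Proof of Theorem 2

It suffices to prove $\mathfrak R\gtrsim\min\{T,F\}$ for every summand $F$ in (6). Lemma D.1 and (D.1) cover $\Psi_0$ and $\Psi_1$. For the other summands, we may assume $B,F>0$.

*General class.* Here $F=\sqrt{dBT\kappa_*}$. If $F>BT$, then $F<d\kappa_*\le\Psi_0$, which is already covered. Otherwise take
$$\alpha_0=\min\{1,B\},\qquad m_0=\max\{1,B\},\qquad H_0=\min\{T/m_0,\ F/B\}.$$
These satisfy (D.2), and $\alpha_0m_0H_0=\min\{\alpha_0T,F\}=\min\{T,F\}$.

*Gradual class.* For $q>2$, the last summand is $\Phi_2(\sigma\sqrt T)=\Psi_1$. It remains to treat $F=dB$ and $F=\Phi_\nu(\Gamma)$, where $(\nu,\Gamma)=(1,C)$ or, when $q\le2$, $(\nu,\Gamma)=(q,\sigma T^{1/q})$.

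Suppose $F>BT$. If $F=dB$, then $\Psi_0\ge d>T$. If $F=\Phi_\nu(\Gamma)$, then $F^3\le d^2\Gamma^2BT<d^2\Gamma^2F$, so $F<d\Gamma\le\Psi_0$. Both cases are already covered.

Now suppose $F\le BT$, and set
$$x=\min\{T,F\},\qquad \beta=\frac{Bx}{T},\qquad \alpha_0=\min\{1,\sqrt\beta\},\qquad m_0=\frac{\beta}{\alpha_0^2},\qquad H_0=\frac{\alpha_0T}{B}.$$
Then $m_0\ge1$, $\alpha_0/H_0=B/T$ and $\alpha_0m_0H_0=x$. Since $x\le\min\{T,BT\}$, we have $x\le\alpha_0T$. This gives the first two conditions in (D.2).

The third condition reads $x\le dB\kappa(\alpha_0,m_0)/\alpha_0$. For $F=dB$, it follows from $\kappa(\alpha_0,m_0)\ge\alpha_0$. For $F=\Phi_\nu(\Gamma)$, note that $\alpha_0m_0^{1/\nu}=\max\{\beta^{1/\nu},\beta^{1/2}\}$. Proposition A.3 then gives
$$x\le\frac{dB\Gamma}{\alpha_0m_0^{1/\nu}}\le\frac{dB\kappa(\alpha_0,m_0)}{\alpha_0}.$$
Lemma D.2 yields $\mathfrak R\gtrsim x$, completing the proof. $\square$
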